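\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{Order-Optimal Tail Risk in Decentralized Linear-Quadratic Control\\
with Partial Observation and Unacknowledged Uplinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study risk-constrained control by one remote controller and any number of local controllers. The plant may be coupled arbitrarily, each controller has its own measurement, and the noises are Gaussian and satisfy a nondegeneracy condition. The uplinks carry real vectors, which are lost according to an arbitrary process independent of the noises. No downlink or acknowledgment is assumed. Whenever the system is stabilizable with lossless uplinks, we construct one linear policy that does not depend on the loss law. If the eigenvalues on or outside the unit circle are semisimple, the worst tail probability of the state over time is optimal under this policy, up to constants in the probability and the threshold. For a positive definite state weight, its quadratic cost and variance risk are also optimal up to constants. The constants are independent of the loss law and the horizon, and the competing policies may be nonlinear, use perfect downlinks and know all future losses. This yields a necessary and sufficient condition for the boundedness of each moment under each loss law. For stationary irreducible finite-state Markov losses, we obtain an explicit necessary and sufficient spectral condition and the best tail exponent without the semisimplicity assumption. Two examples illustrate the results.
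\end{abstract}

\section{Introduction}

A networked control system with a small average cost can still make rare and very large excursions. During a run of lost packets, some unstable modes grow without correction. A risk-aware design should therefore determine which excursions are forced by the network and which can be prevented.

Tsiamis et al.\ \cite{TKRP} limit risk in centralized linear-quadratic (LQ) control by a predictive variance constraint. Jia and Ni \cite{JN} constrain the cumulative state variance in a decentralized model. There, one local controller has a noisy measurement and reports to a remote controller without a sensor, through an uplink with independent and identically distributed (i.i.d.) losses. A perfect downlink returns what was received. Their main infinite-horizon result \cite[Theorem 3]{JN} characterizes mean-square boundedness by three algebraic Riccati equations and a closed-loop spectral inequality, and gives the optimal controller for a fixed Lagrange multiplier.

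Risk-neutral remote--local problems are treated in \cite{AON,LX}. For several local controllers, Ouyang, Asghari and Nayyar \cite{OAN} find the critical loss probabilities when each local controller observes its own plant exactly, the plants are dynamically decoupled, the losses are i.i.d.\ and the downlinks are perfect. For a single controller, exact stability conditions are known with several sensors \cite{GMB} and over erasure networks \cite{GDHMH}. Decentralized stabilization across erasure links is also studied in \cite{LG}. The relation between long outages, moments and power-law tails appears in \cite{SM,MS}.

Coupling changes the problem, because controllers can then communicate through the plant. In the absence of losses this is classical \cite{KHY,AM,GA}, and it has an interpretation in terms of network cuts \cite{PS}. It also means that optimal policies can be nonlinear \cite{W}. We therefore seek optimality up to a constant, as \cite{GPS} does for Witsenhausen's problem.

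We allow any number of local controllers, arbitrary coupling, a private measurement at every controller and an arbitrary set of perfect links, possibly empty. Under a nondegeneracy condition on the Gaussian noises, we prove the following.

\begin{itemize}
\item[(1)] For every realization of the losses, an explicit quantity $\sigma_k$ bounds the spread of the state from below under all policies (Theorem \ref{lower}). If the system is stabilizable with lossless uplinks, one linear policy attains this bound up to a constant, a fixed delay and a polynomial factor (Theorem \ref{upper}). The polynomial factor is absent when the eigenvalues of modulus at least one are semisimple.

\item[(2)] In that semisimple case, the same policy is order-optimal for all tail levels and all loss laws at once. For a positive definite state weight it is also order-optimal for the cost and the risk of \cite{JN}, which determines the least feasible risk level up to a constant (Theorem \ref{finite}).

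\item[(3)] We extend the boundedness criteria of \cite{JN,OAN} to this model and to every moment $q>0$. The criterion is necessary and sufficient for all loss laws in the semisimple case (Theorem \ref{general}), and for all plants under stationary irreducible finite-state Markov losses (Theorem \ref{markov}). The latter theorem also gives the best tail exponent.
\end{itemize}

Signaling through the plant is an idea of \cite{KHY}, and combining the parts of the state seen by different sensors follows \cite{GMB}. The new step is a decomposition of the state space (Lemma \ref{split}) under which only the remote controller needs to know the losses. We do not find an exactly optimal policy for the general model, and our constants may be large.

Section 2 states the problem and Section 3 proves the lower bound. Section 4 constructs the policy and treats both horizons. Examples and conclusions follow in Sections 5 and 6.

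\textit{\textbf{Notations:}} A prime denotes transposition, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. The spectral radius of the map on the zero space is $0$. We put $\Psi(y)=\Prob(|g|\ge y)$, where $g$ is standard normal. The positive constants $c,K$ may change from line to line. Except in Theorem \ref{markov}, they depend only on the system matrices, the noise and initial distributions, the perfect links and the cost weights.

\section{Problem Formulation}

Let $\cV=\{0,1,\dots,M\}$. Controller $0$ is remote and the others are local. The plant and the measurements are
\begin{equation}\label{sys}
x_{k+1}=Ax_k+\sum_{i\in\cV}B_iu_k^i+w_k,\qquad y_k^i=C_ix_k+v_k^i,\qquad x_k\in\mathbb{R}^n.
\end{equation}
The matrices are arbitrary, and some $B_i$ or $C_i$ may vanish. The vectors $x_0$, $w_k$ and $v_k=(v^0_k,\dots,v^M_k)$, $k\ge0$, are independent and Gaussian. The noises are centered, with covariances $Q_w$ and $Q_v$.

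\begin{assumption}\label{noise}
Either $Q_w>0$, or else $Q_v>0$, $Q_w\ne0$ and $(A,Q_w^{1/2})$ is stabilizable.
\end{assumption}

The uplink of local controller $j$ delivers its packet to controller $0$ at time $k$ if $\eta_k^j=1$, and loses it if $\eta^j_k=0$. The process $\eta=(\eta_k^j)_{j,k}$ is independent of $x_0$ and the noises. Its distribution, called the \emph{loss law}, is otherwise arbitrary. There is also a fixed, possibly empty, set of perfect directed links between controllers.

In each step the controllers first measure. Then the uplink packets are sent, and controller $0$ sees which of them arrive. Next, messages may be relayed over perfect links, and finally the inputs are applied. The class $\cU_{ad}$ consists of all policies in which every packet, message and input is a real vector that is a Borel function of what its author has measured or received so far. We also use a larger class $\cU_+$, in which perfect downlinks from $0$ to all local controllers are added and the entire sequence $\eta$ is revealed to everyone at time $0$. The model of \cite{JN} has $M=1$, $C_0=0$, a perfect downlink and i.i.d.\ losses.

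With $u_k=(u_k^0,\dots,u_k^M)$ and weights $Q,R,G\ge0$, the cost and the risk are
\[
J(u)=\E\Big\{\sum_{k=0}^N(x_k'Qx_k+u_k'Ru_k)+x_{N+1}'Gx_{N+1}\Big\},\qquad
J_R(u)=\E\sum_{k=0}^{N+1}(x_k-\E x_k)'Q(x_k-\E x_k).
\]
We put $J_R=\infty$ if one of the means does not exist.

\medskip
\textbf{Problem (CLQ).} Minimize $J(u)$ over $u\in\cU_{ad}$ subject to $J_R(u)\le\epsilon$.
\medskip

Let $\cR_i$ be the reachable subspace of $(A,B_i)$ and $\cN_i$ the unobservable subspace of $(A,C_i)$. For $S\subseteq\cV$ put
\[
\cR_S=\sum_{i\in S}\cR_i,\qquad \cN_S=\bigcap_{i\in S}\cN_i,\qquad \cR_\emptyset=\{0\},\qquad\cN_\emptyset=\mathbb{R}^n.
\]
There is a \emph{plant link} from $j$ to $i\neq j$ if $\cR_j\not\subseteq\cN_i$, that is, if $C_iA^sB_j\ne0$ for some $0\le s<n$. Write $j\preceq i$ if $j=i$ or a path of perfect links and plant links leads from $j$ to $i$.

\begin{definition}
A set $S\subseteq\cV$ is closed if $j\in S$ and $j\preceq i$ imply $i\in S$. In this case $\cR_S\subseteq\cN_{S^c}$, and $\rho_S$ denotes the spectral radius of the map induced by $A$ on $\cN_{S^c}/\cR_S$. A closed set is critical if $\rho_S\ge1$.
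\end{definition}

Thus $\rho_S$ measures the modes that $S$ cannot steer and $S^c$ cannot see. Let $\Delta_k^S$ be the largest $\ell\le k$ such that no uplink packet passes from $S$ to $S^c$ at times $k-\ell,\dots,k-1$. Let $\nu$ be the size of the largest Jordan block of $A$ with an eigenvalue of modulus at least one, with $\nu=1$ if there is none. Define
\begin{equation}\label{sigma}
\sigma_k^2=\max_{S\text{ critical}}\ \sum_{\ell=0}^{\Delta_k^S}\rho_S^{2\ell},\qquad
\bar\sigma_k^2=\max_{S\text{ critical}}\ (1+\Delta_k^S)^{2\nu-2}\sum_{\ell=0}^{\Delta_k^S}\rho_S^{2\ell}.
\end{equation}
Both are set to $1$ if no set is critical. They are at least $1$, and they coincide when $\nu=1$.

\begin{assumption}\label{base}
The empty set is not critical, and no critical set contains $0$.
\end{assumption}

Theorems \ref{lower} and \ref{upper} show that this is exactly stabilizability with lossless uplinks. If there are perfect downlinks to all local controllers, the only closed set containing $0$ is $\cV$. The assumption then says that the plant is stabilizable from all inputs together and detectable from all outputs together.

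\section{A Lower Bound on the Risk}

\begin{theorem}\label{lower}
Under Assumption \ref{noise} there is $c>0$ such that, for all $u\in\cU_{ad}$, $k\ge1$, $\beta\in\mathbb{R}^n$ and $z>0$,
\begin{equation}\label{low}
\Prob(|x_k-\beta|\ge z\mid\eta)\ge\Psi\Big(\frac{z}{c\,\sigma_k}\Big).
\end{equation}
If Assumption \ref{base} holds, \eqref{low} also holds for all $u\in\cU_+$. If it fails, then $|x_k|\to\infty$ in probability for every $u\in\cU_{ad}$.
\end{theorem}

\begin{proof}
Fix $\eta$ and $k$. It suffices to find an orthogonal projector $\Pi$ with
\begin{equation}\label{ZY}
\Pi x_k=W+W^\ast,\qquad W\text{ centered Gaussian and independent of }W^\ast,\qquad \E|W|^2\ge c\sigma_k^2.
\end{equation}
Indeed, some coordinate of $W$ then has variance at least $c\sigma_k^2/n$. Among intervals of length $2z$, the centered one has the largest probability under its law. Conditioning on $W^\ast$ gives \eqref{low}.

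If critical sets exist, let $S$ attain the maximum defining $\sigma_k$, and put $\rho=\rho_S$ and $m=\lfloor\Delta_k^S/n\rfloor$. If there is none, or if $m=0$, then $\sigma_k\le K$ and we take $\Pi=I$, $W=w_{k-1}$. Assume now $m\ge1$, and let $\Pi$ project onto $\cR_S^\perp$.

The quotient $\cN_{S^c}/\cR_S$ has an invariant real line or plane on which $A/\rho$ is similar to an orthogonal map. Take a representative of a nonzero vector in it, and apply the spectral projector of $A$ for the eigenvalues of modulus $\rho$. This projector is a polynomial in $A$ and does not change the class of the vector. We obtain $\xi\in\cN_{S^c}$, lying in that spectral subspace, with
\[
|\Pi A^s\xi|\ge c\rho^s\qquad(s\ge0).
\]

Consider a window of $n$ steps. We choose a perturbation $\delta$ of its noises whose open-loop effect is to add $\xi$ to the state just after the window, while leaving the measurements of $S^c$ in the window unchanged. If $Q_w>0$, add $\xi$ to the last process noise. Otherwise $\xi$ is reachable from $Q_w^{1/2}$ in $n$ steps, by stabilizability and $\rho\ge1$. We then perturb the process noises accordingly and cancel the effect on the measurements by perturbing the measurement noises. Since $\xi\in\cN_{S^c}$, the later open-loop measurements of $S^c$ are unchanged as well.

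In both cases $\delta\neq0$ lies in the range of the covariance $\Sigma$ of the noise vector $\zeta$ of the window. With $\Sigma^+$ the pseudoinverse, put $g=\delta'\Sigma^+\zeta/(\delta'\Sigma^+\delta)$. Then $g$ is centered Gaussian with a fixed positive variance, and it is independent of $\zeta-g\delta$. Apply this to the disjoint windows $[k-ln,k-(l-1)n)$, $l=1,\dots,m$, to obtain $g_1,\dots,g_m$.

Let $\tilde x$ be the closed-loop trajectory with all $g_l$ replaced by zero. It is independent of $(g_l)$. Let $\phi_s$ be the open-loop state response to the perturbations $g_l\delta$. We claim that, for $k-mn\le s\le k$, the controllers in $S^c$ have the same information before time $s$ along both trajectories, and
\[
x_s-\tilde x_s-\phi_s\in\cR_S.
\]
This is clear for $s=k-mn$. If it holds at $s<k$, then the measurements of $S^c$ at time $s$ agree, because $\cR_S\subseteq\cN_{S^c}$. No packet or message passes from $S$ to $S^c$ at time $s$. Hence the messages and inputs of $S^c$ agree. The inputs of $S$ act within the invariant subspace $\cR_S$, which proves the claim at $s+1$. Therefore
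\[
\Pi x_k=\sum_{l=1}^m g_l\,\Pi A^{(l-1)n}\xi+\Pi\tilde x_k.
\]
The sum has second moment at least $c\sum_{l=0}^{m-1}\rho^{2nl}$. This is at least a constant times $\sigma_k^2$, since $\Delta_k^S<(m+1)n$. So \eqref{ZY} holds.

The argument allows the policy to depend on all of $\eta$. Under Assumption \ref{base} we have $0\notin S$, so the added downlinks carry nothing from $S$ to $S^c$, and the argument applies to $\cU_+$. If Assumption \ref{base} fails, some critical set has $\Delta_k^S=k$ for all $k$, and $\sigma_k^2\ge k+1$.
\end{proof}

\section{Order-Optimal Risk-Constrained Control}

\subsection{Construction of the policy}

The first lemma turns a plant link into an additive-noise channel whose use leaves no trace in the state.

\begin{lemma}\label{signal}
Suppose there is a plant link from $j$ to $i$, and all inputs other than $u^j$ vanish during a slot of $2n+1$ steps. Controller $j$ can send a scalar $\alpha$, using inputs linear in $\alpha$, so that $i$ obtains $\alpha$ plus a fixed linear function of the noises of the slot. These inputs have no effect on the state just after the slot.
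\end{lemma}

\begin{proof}
Let the slot start at time $t$, and let $\chi(z)=\sum_{l=0}^n\chi_lz^l$, $\chi_n=1$, be the characteristic polynomial of $A$. Let $s<n$ be minimal with $C_iA^sB_j\ne0$, and choose vectors $e,f$ with $f'C_iA^sB_je=1$. Controller $j$ applies zero for $n$ steps and then
\[
u^j_{t+n+l}=\chi_{n-l}\,e\,\alpha,\qquad l=0,\dots,n.
\]
The effect on $x_{t+2n+1}$ is $\chi(A)B_je\alpha=0$. Controller $i$ computes $f'\sum_{l=0}^n\chi_ly^i_{t+s+1+l}$. The contribution of $x_t$ vanishes because $\chi(A)=0$. By the minimality of $s$, the inputs affect only the last sample, and they contribute $\alpha$.
\end{proof}

We next divide the unstable modes among the controllers. Let Assumption \ref{base} hold, and fix a number $r\ge1$ that is the modulus of an eigenvalue of $A$. Let $V^r$ be the real spectral subspace for that modulus, and put $\cR_S^r=\cR_S\cap V^r$, $\cN_S^r=\cN_S\cap V^r$. Spectral projectors preserve every invariant subspace, so $\cR^r_S=\sum_{i\in S}\cR^r_{\{i\}}$. For closed $S$,
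\begin{equation}\label{eqsub}
\cR^r_S\subseteq\cN^r_{S^c},\qquad\text{with equality if }\rho_S<r,
\end{equation}
because $\cN^r_{S^c}/\cR^r_S$ embeds in $\cN_{S^c}/\cR_S$ and carries only eigenvalues of modulus $r$.

Call a closed set \emph{safe} if it does not contain $0$ and each of its closed subsets $S$ has $\rho_S<r$. The empty set is safe. Let $U=\{i:0\preceq i\}$, and let $T$ be the union of all safe subsets of $U$. Both sets are closed, although $T$ need not be safe. A \emph{group} is an equivalence class of the relation ``$i\preceq j$ and $j\preceq i$''. Partition $\cV$ into blocks $\Gamma_1,\dots,\Gamma_m$ in the following order:
\[
\text{the groups outside }U;\qquad\text{the single block }\Gamma_a=U\setminus T;\qquad\text{the groups in }T.
\]
Within the first and last parts, list the groups in an order compatible with $\preceq$. Then $0\in\Gamma_a$, and every $S_b=\Gamma_b\cup\dots\cup\Gamma_m$ is closed. The spaces $F_b=\cR^r_{S_b}$ are invariant, $F_{m+1}=\{0\}$, and $F_1=V^r$ by \eqref{eqsub} and Assumption \ref{base}. Choose
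\[
E_b\subseteq\cR^r_{\Gamma_b}\quad\text{with}\quad F_b=E_b\oplus F_{b+1}.
\]
Finally, put
\[
D_j=\{i:i\preceq j\},\qquad Y_j=E_a\cap(\cN^r_{D_j}+F_{a+1}).
\]
Block $b$ will regulate the component in $E_b$. The next lemma shows that each block other than $\Gamma_a$ can measure its component. It also shows that the remote controller can do so whenever the controllers whose data are missing form a safe set.

\begin{lemma}\label{split}
1) For $b\ne a$ we have $F_{b+1}\subseteq\cN^r_{\Gamma_b}$ and $E_b\cap\cN^r_{\Gamma_b}=\{0\}$.

2) Let $0\in\cJ\subseteq\cV$ and $D=\bigcup_{j\in\cJ}D_j$. If the closed set $D^c$ is safe, then $\bigcap_{j\in\cJ}Y_j=\{0\}$.
\end{lemma}

\begin{proof}
1) The inclusion holds because $S_{b+1}$ is closed and disjoint from $\Gamma_b$. If $b<a$, let $S=S_{b+1}$, which contains $0$. If $b>a$, let $S$ be the set of $\preceq$-successors of $\Gamma_b$ outside $\Gamma_b$, which is contained in a safe set. In both cases $S$ and $S\cup\Gamma_b$ are closed, $S\subseteq S_{b+1}$, and $\rho_S<r$. By \eqref{eqsub},
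\[
E_b\cap\cN^r_{\Gamma_b}\subseteq\cN^r_{(S\cup\Gamma_b)^c}\cap\cN^r_{\Gamma_b}=\cN^r_{S^c}=\cR^r_S\subseteq F_{b+1}.
\]
Since $E_b\cap F_{b+1}=\{0\}$, the assertion follows.

2) We first prove
\begin{equation}\label{elim}
\bigcap_{j\in\cJ}(\cN^r_{D_j}+F_b)\subseteq\cN^r_D+F_b\qquad(a<b\le m+1)
\end{equation}
by downward induction. The case $b=m+1$ is immediate. For $b\le m$, let $x$ belong to the left side and write $x=n_j+e_j+f_j$ with $n_j\in\cN^r_{D_j}$, $e_j\in E_b$, $f_j\in F_{b+1}$. The group $\Gamma_b$ is either contained in $D_j$ or disjoint from it.

For the indices with $\Gamma_b\subseteq D_j$, part 1) gives $x-e_j\in\cN^r_{\Gamma_b}$, and hence all these $e_j$ equal one vector $e$. Put $e=0$ if there is no such index. For the other indices, $E_b\subseteq\cN^r_{D_j}$ because $D_j^c$ is closed, so $e_j-e$ can be absorbed into $n_j$. Thus $x-e\in\bigcap_j(\cN^r_{D_j}+F_{b+1})$, and the induction hypothesis gives \eqref{elim}.

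Now let $x\in\bigcap_jY_j$. By \eqref{elim}, $x-f\in\cN_D^r$ for some $f\in F_{a+1}$. Also $x-f\in F_a=\cR^r_U\subseteq\cN^r_{U^c}$. The set $S=D^c\cap U$ is a safe subset of $U$, so
\[
x-f\in\cN^r_{S^c}=\cR^r_S\subseteq\cR^r_T=F_{a+1}.
\]
Hence $x\in E_a\cap F_{a+1}=\{0\}$.
\end{proof}

We now define the policy $u^\circ$. Make the above decomposition for every eigenvalue modulus $r\ge1$. The \emph{leader} of $\Gamma_a$ is controller $0$, and the leader of any other block is a fixed member of it. In each case the leader precedes every member of its block under $\preceq$.

\medskip
\textbf{Frames.} Time is divided into frames of a fixed length $h$, long enough for the four phases below. Let $X_t=x_{th}$, and let $\zeta_t$ collect the noises of frame $t$. The symbol $L(\cdot)$ denotes a linear map independent of $t$ and $\eta$, which may differ at each occurrence. To \emph{convey} a vector from $j$ to $i\succeq j$ means to pass it along a fixed path, one scalar and one link at a time. Each use of a plant link has its own slot, as in Lemma \ref{signal}. Inputs not specified are zero.

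\begin{itemize}
\item[(i)] For $n$ steps all inputs vanish, and each controller records its measurements.
\item[(ii)] The record of $i$ is conveyed to every $j\succeq i$. The records held by $j$ are, up to noise, a linear function of $X_t$ with kernel $\cN_{D_j}$. Applying a pseudoinverse, $j$ obtains
\[
\hat y_t^j=\Omega_jX_t+L(\zeta_t)\in\mathbb{R}^n,
\]
where $\Omega_j$ is the orthogonal projector onto $\cN_{D_j}^\perp$.
\item[(iii)] For each $r$ and $b$, the leader chooses a correction $Z_t^{r,b}\in E_b$, defined below. Since $E_b\subseteq\cR_{\Gamma_b}$, a fixed linear map converts it into $n$-step input sequences for the members of $\Gamma_b$ whose joint effect is $Z_t^{r,b}$. These sequences are conveyed to the members.
\item[(iv)] In the last $n$ steps, each controller applies the sum of its sequences.
\end{itemize}
In addition, local controller $j$ sends $\hat y^j_{t-1}$ on its uplink at \emph{every} step of frame $t\ge1$. By Lemma \ref{signal},
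\begin{equation}\label{frame}
X_{t+1}=A^hX_t+\sum_{r,b}Z_t^{r,b}+L(\zeta_t).
\end{equation}
The space $\mathbb{R}^n$ is the direct sum of the stable spectral subspace and all the spaces $E_b$. Fix $r$ and omit it from the notation. Let $X_t^b$ be the component of $X_t$ in $E_b$, and put $X_t^{<b}=(X_t^1,\dots,X_t^{b-1})$. Let $A_b$ be the map induced by $A^h$ on $E_b\cong F_b/F_{b+1}$. As the $F_b$ are invariant,
\begin{equation}\label{tri}
X_{t+1}^b=A_bX_t^b+Z_t^b+L(X_t^{<b},\zeta_t).
\end{equation}

\textbf{Corrections for $b\neq a$.} By Lemma \ref{split}, there is a linear map $H_b:\mathbb{R}^n\to E_b$ that is the identity on $E_b$ and vanishes on $\cN^r_{\Gamma_b}$ and on the spectral subspaces of all other moduli. It vanishes on $F_{b+1}$, and $H_b\Omega_j=H_b$ for the leader $j$. Set $Z_t^b=-A_bH_b\hat y_t^j$. Then \eqref{tri} becomes
\begin{equation}\label{dead}
X_{t+1}^b=L(X_t^{<b},\zeta_t)\qquad(b\ne a).
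\end{equation}

\textbf{The remote correction.} Each $Y_j$ is $A_a$-invariant, because $\cN^r_{D_j}+F_{a+1}$ is $A$-invariant. Choose a linear map $\bar H_j:\mathbb{R}^n\to E_a$ that is the identity on a complement of $Y_j$ in $E_a$, and vanishes on $\cN^r_{D_j}+F_{a+1}$ and on the spectral subspaces of all other moduli. Then
\begin{equation}\label{meas}
\bar H_j\hat y_s^j\equiv X_s^a+L(X_s^{<a},\zeta_s)\pmod{Y_j}.
\end{equation}
In frame $t$, put $s_0=t$. For $j\ge1$, let $s_j$ be the index of the latest $\hat y^j_s$ delivered by the uplink before frame $t$. If there is none, put $s_j=0$ and use the zero vector in place of $\hat y_0^j$. The remote controller forms the predictions
\[
\hat X_t^j=A_a^{t-s_j}\bar H_j\hat y_{s_j}^j+\sum_{s=s_j}^{t-1}A_a^{t-1-s}Z_s^a,
\]
which can be updated recursively. Let $\tau_t$ be the least integer $\tau\ge0$ for which
\[
\cJ_t(\tau)=\{j:t-s_j\le\tau\}\quad\text{satisfies}\quad\bigcap_{j\in\cJ_t(\tau)}Y_j=\{0\}.
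\]
Since $\cJ_t(t)=\cV$ and the empty set is safe, Lemma \ref{split} gives $\tau_t\le t$. For each $\cJ$ with $\bigcap_{j\in\cJ}Y_j=\{0\}$, the natural map $E_a\to\bigoplus_{j\in\cJ}E_a/Y_j$ is injective. Fix a left inverse. It gives maps $\Lambda_j^{\cJ}$ on $E_a$ with $\Lambda_j^{\cJ}Y_j=\{0\}$ and $\sum_{j\in\cJ}\Lambda_j^{\cJ}=I$. Set
\begin{equation}\label{remote}
Z_t^a=-A_a\sum_{j\in\cJ}\Lambda_j^{\cJ}\hat X_t^j,\qquad\cJ=\cJ_t(\tau_t).
\end{equation}

This completes the definition of $u^\circ\in\cU_{ad}$. The policy depends only on $A$, the $B_i$, the $C_i$ and the perfect links. Its uplink packets lie in $\mathbb{R}^n$. The local controllers are linear and periodic, and the remote controller is linear with gains selected by the arrival times. We write $x^\circ$ for the resulting state.

\begin{theorem}\label{upper}
Under Assumption \ref{base} there are constants $K$ and $d$ with the following property. Given $\eta$, the vector $(x_k^\circ,u_k^\circ)$ is Gaussian, and with $I_k=\{s\ge0:k-d\le s\le k\}$,
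\begin{align}
\E\big[\,|(x_k^\circ,u_k^\circ)|^2\mid\eta\,\big]&\le K\max_{s\in I_k}\bar\sigma_s^2,\label{up}\\
\Prob\big(|(x_k^\circ,u_k^\circ)|\ge z\mid\eta\big)&\le K\max_{s\in I_k}\Psi\Big(\frac z{K\bar\sigma_s}\Big)\qquad(z>0).\label{uptail}
\end{align}
\end{theorem}

\begin{proof}
Fix $\eta$; all expectations in this proof are conditional on it. Every signal is then linear in $x_0$ and the noises, and hence Gaussian. Put $\zeta_{-1}=x_0$ and $\zeta_s=0$ for $s<-1$. Fix $r$. By \eqref{dead} and induction on $b$, each $X_t^b$ with $b<a$ is a linear function of $\zeta_{t-1},\dots,\zeta_{t-b}$ with bounded coefficients.

Consider $b=a$. From \eqref{tri}, \eqref{meas} and the invariance of $Y_j$,
\[
X_t^a-\hat X_t^j\equiv A_a^{t-s_j}e_j+\sum_{s=s_j}^{t-1}A_a^{t-1-s}L(X_s^{<a},\zeta_s)\pmod{Y_j},
\]
where $e_j=L(X^{<a}_{s_j},\zeta_{s_j})$, or $e_j=X_0^a$ if the zero vector was used in place of a packet. Each term on the right involves at most $m$ of the vectors $\zeta_s$, and each $\zeta_s$ occurs in at most $m+1$ terms. These vectors are independent, and all but $\zeta_{-1}$ are centered. Collecting their coefficients shows that the right side has second moment at most $K\sum_{\ell=0}^{t-s_j}\|A_a^\ell\|^2$. By \eqref{tri} and \eqref{remote},
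\[
X_{t+1}^a=A_a\sum_{j\in\cJ}\Lambda_j^{\cJ}(X_t^a-\hat X_t^j)+L(X_t^{<a},\zeta_t).
\]
There are finitely many maps $\Lambda_j^{\cJ}$, and each vanishes on $Y_j$. Also $\|A_a^\ell\|\le K(1+\ell)^{\nu-1}r^{h\ell}$. Consequently,
\begin{equation}\label{hub}
\E|X_{t+1}^a|^2\le K(1+\tau_t)^{2\nu-2}\sum_{\ell=0}^{\tau_t}r^{2h\ell}.
\end{equation}

Suppose $\tau_t\ge3$. By the minimality of $\tau_t$ and Lemma \ref{split}, the complement of $\bigcup_{j\in\cJ_t(\tau_t-1)}D_j$ is not safe. It does not contain $0$, so it contains a closed set $S$ with $\rho_S\ge r$. Every $j\in S$ has $s_j\le t-\tau_t$. Hence no packet from $S$ arrived in frames $t-\tau_t+2,\dots,t-1$, that is,
\[
\Delta^S_{th}\ge h(\tau_t-2).
\]
Together with \eqref{hub} and \eqref{sigma}, this gives $\E|X_{t+1}^a|^2\le K\bar\sigma_{th}^2$. The same bound holds for $\tau_t\le2$, since $\bar\sigma_{th}\ge1$.

Induction on $b>a$ in \eqref{dead} now gives $\E|X^b_{t+1}|^2\le K\max\{\bar\sigma_{sh}^2:s\ge0,\ t-m\le s\le t\}$. The stable component of $X_t$ has bounded second moment, because the corrections in \eqref{frame} do not enter it.

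Every state and input in frame $t$ is a fixed linear function of $X_t$, $\zeta_t$ and the corrections. By \eqref{frame}, each correction is a component of $X_{t+1}-A^hX_t-L(\zeta_t)$. Since $m\le M+1$, this proves \eqref{up} with $d=(M+4)h$.

Finally, a Gaussian vector $W\in\mathbb{R}^l$ with $\E|W|^2\le\gamma^2$ satisfies
\[
\Prob(|W|\ge z)\le l\,\Prob\big(1+|g|\ge z/(\gamma\sqrt l)\big)\le4l\,\Psi\big(z/(2\gamma\sqrt l)\big).
\]
The last step uses $y-1\ge y/2$ for $y\ge2$, and $\Psi(1)>1/4$. This gives \eqref{uptail}.
\end{proof}

\subsection{Finite-Horizon case}

When $\nu=1$, the two bounds match and can be averaged over any loss law.

\begin{theorem}\label{finite}
Let Assumptions \ref{noise} and \ref{base} hold, and let $\nu=1$. There is a constant $K$ such that the following statements hold for every loss law and every $u\in\cU_+$, with state $x$.

1) For all $k\ge1$, $z>0$ and $\beta_1,\dots,\beta_k\in\mathbb{R}^n$,
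\[
\Prob\big(|(x_k^\circ,u_k^\circ)|\ge Kz\big)\le K\max_{1\le s\le k}\Prob(|x_s-\beta_s|\ge z).
\]

2) If $Q>0$, then for every $N\ge1$, with $\Xi_N=\sum_{k=1}^N\E\sigma_k^2$,
\[
\min\{J(u),J_R(u)\}\ge\Xi_N/K,\qquad\max\{J(u^\circ),J_R(u^\circ)\}\le K\Xi_N.
\]
In particular, Problem (CLQ) is infeasible for $\epsilon<\Xi_N/K$ and feasible for $\epsilon\ge K\Xi_N$. Whenever it is feasible, $J(u^\circ)$ is at most $K^2$ times its optimal value and $J_R(u^\circ)\le K^2\epsilon$.
\end{theorem}

\begin{proof}
1) Here $\bar\sigma=\sigma$. Since $\sigma_0=1\le\sigma_k$, the index $s=0$ can be omitted in \eqref{uptail}. Rescale $z$ there, bound the maximum by a sum of at most $d+1$ terms, and apply \eqref{low} to each term. Then average over $\eta$.

2) Integrating \eqref{low} gives $\E|x_k-\beta|^2\ge c\,\E\sigma_k^2$ for $k\ge1$. The lower bounds follow with $\beta=0$ and $\beta=\E x_k$. By \eqref{up}, both $J(u^\circ)$ and $J_R(u^\circ)$ are at most $K\sum_{k=0}^{N+1}\E\sigma_k^2$. This is at most a constant times $\Xi_N$, because $\sigma_0\le\sigma_1$ and $\sigma_{N+1}^2\le1+\|A\|^2\sigma_N^2$.
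\end{proof}

\begin{remark}
Under these hypotheses, nonlinear coding, additional downlinks and knowledge of future losses together improve performance by at most a constant factor. This factor stays bounded as the loss law approaches the boundary of stabilizability.
\end{remark}

\subsection{Infinite-Horizon case}

\begin{definition}
For $q>0$, system \eqref{sys} is $q$-stabilizable if $\sup_k\E|x_k|^q<\infty$ for some $u\in\cU_{ad}$.
\end{definition}

\begin{theorem}\label{general}
Let Assumption \ref{noise} hold, and let $\nu=1$. For every loss law and every $q>0$, the system is $q$-stabilizable if and only if Assumption \ref{base} holds and $\sup_k\E\sigma_k^q<\infty$. In this case $u^\circ$ keeps the $q$th moments of the state and the inputs bounded.
\end{theorem}

\begin{proof}
Assumption \ref{base} is necessary by Theorem \ref{lower}. When it holds, integration of \eqref{low} and \eqref{uptail} gives, for any $\nu$ and $k\ge1$,
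\begin{equation}\label{mom}
\E|x_k|^q\ge c_q\,\E\sigma_k^q,\qquad \E|(x_k^\circ,u_k^\circ)|^q\le K_q\sup_s\E\bar\sigma_s^q,
\end{equation}
with constants that also depend on $q$. For $\nu=1$ these are the two implications.
\end{proof}

Now suppose that $(\eta_k^1,\dots,\eta_k^M)$ is a function of the current state of a stationary irreducible finite Markov chain. For a set $S$ of local controllers, let $P_S$ be the principal submatrix of the transition matrix on the states in which all uplinks of $S$ fail. Let $p_S$ be its spectral radius. For losses that are i.i.d.\ in time, $p_S$ is the probability that all these uplinks fail in one step. The next theorem places no restriction on $\nu$.

\begin{theorem}\label{markov}
Let Assumption \ref{noise} hold, and let the losses be Markov in the above sense. The system is $q$-stabilizable if and only if Assumption \ref{base} holds and
\begin{equation}\label{cut}
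p_S\,\rho_S^{\,q}<1\qquad\text{for every critical set }S.
\end{equation}
The one policy $u^\circ$ bounds the $q$th moments of the state and the inputs for all such $q$. Suppose that such $q$ exist and that their supremum $q^*$ is finite. Then there are $c,K>0$ and $\kappa\ge0$, depending also on the chain, such that for all $z\ge2$ and $u\in\cU_+$,
\[
\liminf_{k\to\infty}\Prob(|x_k|\ge z)\ge cz^{-q^*},\qquad
\sup_k\Prob(|x_k^\circ|\ge z)\le Kz^{-q^*}(\log z)^\kappa.
\]
One may take $\kappa=0$ if $\nu=1$ and the losses are i.i.d.\ in time.
\end{theorem}

\begin{proof}
By Theorem \ref{lower} we may suppose that Assumption \ref{base} holds. Let $S$ be critical and let $\pi_S$ be the restriction of the stationary distribution to the states of $P_S$. Its entries are positive, and $\Prob(\Delta_k^S\ge\ell)=\pi_S'P_S^{\ell-1}\mathbf 1$ for $1\le\ell\le k$. If $p_S=0$, then $\Delta_k^S$ is almost surely bounded, uniformly in $k$. Otherwise
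\begin{equation}\label{age}
c\,p_S^\ell\le\Prob(\Delta_k^S\ge\ell)\le K(1+\ell)^{\kappa_0}p_S^\ell\qquad(0\le\ell\le k)
\end{equation}
for some $\kappa_0\ge0$, with $\kappa_0=0$ for i.i.d.\ losses. Write $\rho=\rho_S$ and $\gamma_\ell=(\sum_{i=0}^\ell\rho^{2i})^{1/2}$.

\textbf{``Sufficiency''.} We have $(1+\ell)^{\nu-1}\gamma_\ell\le(1+\ell)^\nu\rho^\ell$. Hence \eqref{cut} and \eqref{age} give $\sup_k\E\bar\sigma_k^q<\infty$, and \eqref{mom} applies.

\textbf{``Necessity''.} Suppose $p_S\rho^q\ge1$. By \eqref{age},
\[
\E\sigma_k^q\ge c\sum_{\ell=1}^k(\gamma_\ell^q-\gamma_{\ell-1}^q)\,p_S^\ell.
\]
If $\rho=1$, then $p_S=1$ and the sum equals $(k+1)^{q/2}-1$. If $\rho>1$, then $\gamma_\ell\ge\rho\gamma_{\ell-1}$ and $\gamma_\ell\ge\rho^\ell$, so every term is at least $1-\rho^{-q}$. In both cases \eqref{mom} gives $\E|x_k|^q\to\infty$.

\textbf{``Tails''.} Some critical $S$ has $\rho>1$ and $p_S=\rho^{-q^*}$. Take the least $\ell$ with $\rho^\ell\ge z$. On the event $\Delta_k^S\ge\ell$ we have $\sigma_k\ge z$. For $k\ge\ell$, \eqref{low} and \eqref{age} therefore bound $\Prob(|x_k|\ge z)$ below by a constant times $p_S^\ell\ge(\rho z)^{-q^*}$.

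For the upper bound, a critical set with $\rho=1$ has $p_S<1$, so its term in $\bar\sigma_k$ has uniformly bounded moments of all orders. The same is true if $p_S=0$. For every other critical set, $p_S\le\rho^{-q^*}$ and $\rho^\ell\le\gamma_\ell\le K\rho^\ell$. Apply \eqref{age} at the least $\ell$ with $(1+\ell)^{\nu-1}\gamma_\ell\ge y$, which is at most $K(1+\log^+y)$. With $\kappa=\kappa_0+(\nu-1)q^*$ we obtain
\[
\sup_k\Prob(\bar\sigma_k\ge y)\le Ky^{-q^*}(1+\log^+y)^\kappa\qquad(y>0).
\]
By \eqref{uptail}, $\Prob(|x_k^\circ|\ge z)\le K\sup_s\Prob(K\bar\sigma_s|g|\ge z)$ with $g$ independent of $\eta$. Substitute $y=z/(K|g|)$ and integrate over $g$.
\end{proof}

\begin{corollary}\label{two}
Let $M=1$ and $C_0=0$, with i.i.d.\ loss probability $p$ and no perfect link from $1$ to $0$. Let Assumption \ref{noise} hold and let $(A,C_1)$ be detectable. Let $\rho_1$ be the spectral radius of the map induced by $A$ on $\mathbb{R}^n/\cR_1$. With or without a downlink, the system is $q$-stabilizable if and only if $(A,[B_0\ B_1])$ is stabilizable and $p\rho_1^q<1$.
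\end{corollary}

\begin{proof}
By detectability, neither $\emptyset$ nor $\{0\}$ is critical. The set $\cV$ is not critical exactly when $(A,[B_0\ B_1])$ is stabilizable. The set $\{1\}$ is closed, with $\rho_{\{1\}}=\rho_1$. Apply Theorem \ref{markov}.
\end{proof}

\begin{remark}
Corollary \ref{two} with $q=2$ and a downlink is the setting of \cite[Theorem 3]{JN}. In the decoupled model of \cite{OAN}, every set $S$ of local controllers is closed, with $\rho_S=\max_{j\in S}\rho_{\{j\}}$ and $p_S\le\min_{j\in S}p_{\{j\}}$. For $q=2$, condition \eqref{cut} reduces to their thresholds $p_{\{j\}}\rho_{\{j\}}^2<1$.
\end{remark}

\section{Examples}

All noise covariances in this section are identity matrices.

\textbf{Example 1.} Let $M=2$, with no perfect links, and let $e_1,e_2,e_3$ be the standard basis of $\mathbb{R}^3$. Take
\[
A=\begin{bmatrix}2&0&0\\0&0&0\\0&\delta&0\end{bmatrix},\quad
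B_0=e_1,\quad B_1=e_2,\quad B_2=e_3,\quad
C_0=0,\quad C_1=[e_1\ e_2]',\quad C_2=e_3'.
\]
All packets are lost independently with probability $0.3$. A closed set is critical exactly when it contains $1$ and not $0$. For $\delta=0$ the set $\{1\}$ is critical, so $q^*=\log_2(1/0.3)\approx1.74$ and mean-square boundedness is impossible. For $\delta\ne0$ there is a plant link from $1$ to $2$, and $\{1,2\}$ is the only critical set. Then $q^*=\log_2(1/0.09)\approx3.47$. An arbitrarily weak coupling between two stable modes thus doubles the tail exponent.

\medskip
\textbf{Example 2.} Take the scalar model of \cite{JN} with $A=2$, $B_0=B_1=C_1=1$, $C_0=0$ and $p=0.1$. Let the remote and local input weights be $1$ and $100$, and let $(1+\mu)Q=1$, where $\mu$ is the Lagrange multiplier. In the notation of that paper, the Riccati equations give
\[
Z=1+\frac{4Z}{1+1.01Z}\le5,\qquad X\le1+4\Theta,\qquad\Theta=0.9Z+0.1X,
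\]
so $\Theta<8$. Under the optimal controller of \cite{JN}, the difference of the local and remote estimates obeys
\[
\varepsilon_{k+1}=(1-\eta^1_{k+1})(f\varepsilon_k+\iota_{k+1}),\qquad f=\frac{200}{100+\Theta}>1.85,
\]
where the Kalman correction $\iota_{k+1}$ has variance at least $1/2$. Given $\eta$, the state is Gaussian, and by orthogonality its variance is at least that of $\varepsilon_k$. The event of losses at times $1,\dots,k$ therefore gives
\[
\E x_k^4\ge\tfrac14\,p^kf^{4(k-1)}\to\infty,
\]
because $pf^4>1$. This heavy tail is avoidable. No set is critical here, so by \eqref{uptail} the policy $u^\circ$ has Gaussian tails, uniformly in time and in the loss law.

\section{Conclusion}

For remote--local control with arbitrary coupling and unacknowledged uplinks, the unavoidable risk is governed by the outages of the critical sets. Under Assumptions \ref{noise} and \ref{base}, and when the eigenvalues of modulus at least one are semisimple, one linear policy attains this risk up to constants for all loss laws. For stationary irreducible finite-state Markov losses, the exact moment threshold and tail exponent hold without semisimplicity. With Jordan blocks and a general loss law, our bounds differ by a polynomial in the outage length. Networks whose unreliable links have several receivers are not covered.

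\end{document}
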